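# Complete Simplexes in Convex Programming: A Sharp Threshold in the Condition Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simplicial fixed point algorithms minimize a convex function of $n$ variables by finding simplexes whose vertex gradients have zero in their convex hull. We ask how hard this step is, by any method, on the Union Jack triangulation. For functions of condition number at most $1+a/\sqrt n$, with $a$ fixed, it takes polynomial time if $a<2\sqrt2$. If $a>2\sqrt2$, it is PPAD-complete and takes $2^{\Theta(n)}$ evaluations in the worst case. Bounds for approximately complete simplexes are also given.

## 1. Introduction

Let $g:R^n\to R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\mu$ and $L$ are known. We study the problem of finding a simplex $\sigma=(v^1,\dots,v^{n+1})$ of a given triangulation such that

$$0\in\operatorname{hull}\{\nabla g(v^1),\dots,\nabla g(v^{n+1})\}.\tag{1.1}$$

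Such a simplex is called *complete*. It is *$\delta$-complete* if the hull contains a vector of Euclidean norm at most $\delta$. Our triangulation is the Union Jack triangulation $J_1$, whose scaled copies form the levels of $J_3$; see Todd [17].

Saigal [15] showed that the algorithm of Eaves and Saigal [7], applied to a convex function with bounded level sets, finds a complete simplex on every level of $J_3$. Each such simplex gives a lower bound on the minimum. He also reported tests in which the number of evaluations grew like $n^2$. Convexity makes minimization easy, and we ask whether it makes (1.1) easy as well.

The answer is governed by the number

$$k=n\left(\frac{\kappa-1}{\kappa+1}\right)^2,\qquad \kappa=L/\mu.\tag{1.2}$$

For each fixed $k<2$ we solve (1.1) in time polynomial in $n$ and the bit length of the data (Theorem 4.5). For each fixed $k>2$ we show that (1.1) is PPAD-complete and takes $2^{\Theta(n)}$ evaluations in the worst case (Theorem 5.2). Yet on these hard functions each gradient step reduces the distance to the minimizer by the factor $\sqrt{k/n}$. If $\kappa=1+a/\sqrt n$, then $k\to a^2/4$, so the threshold is $a=2\sqrt2$. We do not settle the boundary value $k=2$. When $k$ and $n/k$ exceed an absolute constant and $\delta$ is polynomially small, finding a $\delta$-complete simplex deterministically takes about as many evaluations as a Brouwer problem of dimension $k$, up to logarithmic factors in the exponent and a ceiling of $2^{O(n)}$ (Theorem 5.3).

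Todd [18] found that piecewise linear homotopy paths for convex functions need not be monotone. In [19] he showed that particular homotopy algorithms can take exponentially many steps on linear equations. Saigal [16] gave a polynomial bound for one algorithm on well conditioned symmetric positive definite linear systems. Those results concern specific paths, while our lower bounds apply to every algorithm. Hardness results of the latter kind are known for general Brouwer maps [2], [3], [11], and for stationary points of nonconvex functions [5], [9]. We know of none for (1.1) with convex $g$. The Banach theorem handles $k<1$. For $1<k<2$ the underlying mapping can have a whole curve of fixed points, and a different method is needed.

Section 2 turns (1.1) into a piecewise linear fixed point problem. Section 3 gives upper bounds for general $k$. Sections 4 and 5 treat the cases $k<2$ and $k>2$, and section 6 discusses the computational meaning of the results.

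## 2. The Mapping

Scaling the variables and the function does not change $\kappa$. So we take the mesh to be $1$, and $\mu=1-\eta$, $L=1+\eta$, where $\eta=\sqrt{k/n}$. Call this class of functions $\mathcal G(n,k)$. We assume throughout that $\eta\le1/4$ and $0<\delta\le1/2$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\bar x$ for the minimizer of $g$. The gradient step
$$S(x)=x-\nabla g(x)$$
is $\eta$-Lipschitz and fixes $\bar x$.

An $n$-simplex of $J_1$ is obtained from a vector of odd integers by changing each coordinate once by $\pm1$, in some order. Call $h(\xi)=\operatorname{dist}(\xi,2Z)\in[0,1]$ the *height* of a real number $\xi$. For $0<t<1$, define $v(x,t)\in Z^n$ by rounding $x_i$ to the nearest even integer if $h(x_i)\le t$, and to the nearest odd integer otherwise. Then $v(x,t)$ is a vertex of every simplex containing $x$, and $x=\int_0^1v(x,t)\,dt$. As for the extension of Lovász [13], the piecewise linear interpolant of $S$ is therefore

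$$T(x)=\int_0^1S(v(x,t))\,dt.$$

Put $f(x)=T(x)-x$. Then $-f$ interpolates $\nabla g$. So a simplex is $\delta$-complete exactly when it contains a *$\delta$-zero*, that is, a point with $|f(x)|\le\delta$.

We need three estimates. First, each column of the Jacobian $J$ of $T$ on an $n$-simplex is the difference of $S$ along a unit edge. Hence the Frobenius norm satisfies

$$\|J\|_F^2\le k,\tag{2.1}$$

and $T$ is $\sqrt k$-Lipschitz.

Second, for fixed $t$, the number $v_i(x,t)$ is a nondecreasing function of $x_i$. It lies within $1$ of $x_i$ and jumps only where $h(x_i)=t$. Thus $v_i(y,t)-v_i(x,t)$ has constant sign, mean $y_i-x_i$, and modulus at most $|y_i-x_i|+2$. With $D_{xy}(t)=S(v(y,t))-S(v(x,t))$, this gives

$$\int_0^1\|v(y,t)-v(x,t)\|_1dt=\|y-x\|_1,\qquad \int_0^1|D_{xy}|^2dt\le\eta^2\big(|y-x|^2+2\sqrt n\,|y-x|\big).\tag{2.2}$$

Third, since $\int_0^1|v(x,t)-x|^2dt\le n/4$,

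$$|T(x)-\bar x|\le\tfrac14|x-\bar x|+\tfrac18\sqrt n.\tag{2.3}$$

So $T$ has fixed points, and all of them lie in $B(\bar x,\sqrt n/6)$. We assume that a point $x_0\in B(\bar x,\sqrt n/4)$ is given. By (2.3), iterating $T$ supplies one in a number of steps logarithmic in the initial distance.

## 3. General Case

We first show that $T$ maps each ball close to a small computable set. The proof is a form of Maurey's sampling argument [14]; compare Lipton, Markakis and Mehta [12].

**Theorem 3.1:** Let $0<\varepsilon\le1/2$ and $0<r\le\sqrt n$. For each $p$ one can list a set $\mathcal N(p,r)$ of at most $(3n+2)^{48k/\varepsilon^2}$ points such that every point of $T(B(p,r))$ is within $3\varepsilon r/4$ of one of them. The work per point is polynomial in $n$ and $1/\varepsilon$.

**Proof:** Put $\lambda=12k/(\varepsilon^2r\sqrt n)$ and fix a simplex containing $p$. List all points
$$T(p)+\lambda^{-1}\sum_j\big(S(w^j)-S(v^j)\big),$$
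where each $v^j$ is a vertex of that simplex, $w^j\in Z^n\setminus\{v^j\}$, and $\sum_j\|w^j-v^j\|_1\le24k/\varepsilon^2$. Each term is described by a vertex followed by unit steps. Each sum is thus a word of length at most $48k/\varepsilon^2$ in $3n+1$ letters, which gives the count.

Let $y\in B(p,r)$, and let $\{t_j\}$ be a Poisson process of intensity $\lambda$ on $(0,1)$. The vector $\lambda^{-1}\sum_jD_{py}(t_j)$ has mean $T(y)-T(p)$. By (2.2), its mean square deviation is
$$\lambda^{-1}\int_0^1|D_{py}|^2dt\le3\eta^2r\sqrt n/\lambda=\varepsilon^2r^2/4.$$
Also, $\sum_j\|v(y,t_j)-v(p,t_j)\|_1$ has mean at most $12k/\varepsilon^2$. By Markov's inequality, the deviation exceeds $3\varepsilon r/4$ with probability at most $4/9$, and the last sum exceeds $24k/\varepsilon^2$ with probability at most $1/2$. Some outcome avoids both events. ∎

**Theorem 3.2:** For $g\in\mathcal G(n,k)$, a complete simplex can be found with $2^{O(n)}$ gradient evaluations. If $k\ge1$, a $\delta$-complete simplex can be found with $n^{O(k\log(n/\delta))}$ evaluations.

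**Proof:** The vertices of a complete simplex lie in $B(x_0,2\sqrt n)$. By comparison of volumes, this ball has $2^{O(n)}$ integer points.

For the second claim, take $\varepsilon=1/2$ and start from $B(x_0,\sqrt n)$. Repeatedly replace each ball $B(p,r)$ by the balls $B(q,r/2)$, $q\in\mathcal N(p,r)$. Every fixed point remains covered. Once $r\le\delta/(1+\sqrt k)$, some center is a $\delta$-zero. ∎

## 4. The Case k < 2

The search just described branches at every scale. We now show that, when $k<2$, a bounded number of branchings brings us either to a solution or to a ball on which the problem is one-dimensional. A degree argument then shows that bisection succeeds on one of these balls.

The classes $\mathcal G(n,k)$ increase with $k$, and bounded $n$ can be handled by exhaustive search. So we may assume that $k$ is rational, $1\le k<2$, and $n$ is large. Then $f$ is $3$-Lipschitz. All constants in this section depend only on $k$. Put

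$$\nu=\frac{k+2}4,\qquad\theta=\sqrt{k-\nu},\qquad\tau=\frac{2\nu}k-1.$$

These numbers lie in $(0,1)$.

### 4.1 Admissible Directions

Call $u\ne0$ *admissible* for a ball $B$ if $|J^Tu|^2\ge\nu|u|^2$ for the Jacobian $J$ of every $n$-simplex whose interior meets $B$. Let $P_u$ be the orthogonal projection onto $u^\perp$.

**Theorem 4.1:** Let $B$ be a ball of positive radius.

(i) If $u$ is admissible, then $P_uT$ is $\theta$-Lipschitz on $B$.

(ii) Admissible unit vectors $u,u'$ satisfy $|\langle u,u'\rangle|\ge\tau$.

(iii) If admissible vectors have pairwise nonnegative inner products, then their positive combinations are admissible.

**Proof:** For a unit admissible $u$, (2.1) gives $\|P_uJ\|_F^2=\|J\|_F^2-|J^Tu|^2\le\theta^2$, which proves (i). Part (ii) follows from
$$2\nu\le|J^Tu|^2+|J^Tu'|^2\le k\,\|uu^T+u'u'^T\|=k(1+|\langle u,u'\rangle|).$$

For (iii) it suffices, by induction, to treat two independent vectors. On their plane the form $|J^Tu|^2-\nu|u|^2$ has trace at most $k-2\nu<0$. In suitable orthonormal coordinates, the set where it is nonnegative is therefore $\{|u_2|\le\chi|u_1|\}$ with $\chi<1$. Two nonzero vectors of this set with nonnegative inner product lie in the same convex half of it. ∎

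The *gaps* of $x$ are the $n-1$ differences between consecutive terms of the sorted list $h(x_1),\dots,h(x_n)$. To a radius $r$ we associate the length $s=r/\sqrt n$. Given $M$, call $x$ *calm at scale $r$* if at most $n/M$ of its gaps lie in $(s/M,Ms]$. The next theorem is the main step.

**Theorem 4.2:** For every $C\ge1$ there is an $M\ge2$ with the following property. Let $n\ge M$ and $0<r\le\sqrt n$. Suppose that $x$ and $y$ are calm at scale $r$, and that
$$r/4\le|x-y|\le4r,\qquad|f(x)|,\,|f(y)|\le r/M.$$
Then $y-x$ is admissible for $B(x,Cr)$.

**Proof:** Let $z\in B(x,Cr)$ be interior to an $n$-simplex $\sigma$ with Jacobian $J$. We show that $T(y)-T(x)$ is close to $Ja$ for some $a$ with $|a|\le|y-x|$.

Let $I_i$ be the image under $h$ of $\operatorname{hull}\{x_i,y_i,z_i\}$. For $t\notin I_i$ we have $v_i(x,t)=v_i(y,t)=v_i(z,t)$. Call the components of $\bigcup_iI_i$ *blocks*, and assign the index $i$ to the block containing $I_i$. The blocks have total length at most $\|x-y\|_1+\|x-z\|_1\le(4+C)ns$.

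Call a gap of $x$ or $y$ *wide* if it exceeds $s/M$ and both its ends lie in one block. At most $(4+C)n/M$ wide gaps of $x$ exceed $Ms$. Since $x$ is calm, it has at most $(5+C)n/M$ wide gaps in all, and the same holds for $y$. Call a block *regular* if it contains no wide gap and neither $0$ nor $1$. At most $2(5+C)n/M+2$ blocks are irregular.

Consider a regular block. For each of its indices, $x_i,y_i,z_i$ lie strictly between the same two consecutive integers. Let $X$ and $Y$ be the intervals spanned by the heights of $x$ and of $y$ in the block. Let $I$ be the open interval between $X$ and $Y$, empty if they meet. If $t$ is in the block but outside $X\cup Y\cup I$, then $v(x,t)=v(y,t)$. If $t\in I$, then the coordinates of the block are all even in one of $v(x,t)$, $v(y,t)$, and all odd in the other. These two points are thus the values of $v(z,\cdot)$ just above and just below the block. They are vertices of $\sigma$, so
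$$D_{xy}(t)=J\big(v(y,t)-v(x,t)\big)\qquad(t\in I).$$

Let $a$ be the integral of $v(y,t)-v(x,t)$ over the intervals $I$ of all regular blocks. Each coordinate of the integrand has constant sign, so $|a_i|\le|y_i-x_i|$. We have
$$T(y)-T(x)=Ja+\int_ED_{xy}\,dt,$$
where $E$ is the set of remaining $t$ with $v(x,t)\ne v(y,t)$.

We bound the measure of $E$. Its part in regular blocks lies in the intervals $X$ and $Y$, of total length at most $2ns/M$. Any other $t\in E$ lies in the image under $h$ of $\operatorname{hull}\{x_i,y_i\}$, for some index $i$ of an irregular block. The indices with $|x_i-y_i|>\sqrt Ms$ contribute at most
$$|x-y|^2/(\sqrt Ms)\le16ns/\sqrt M.$$
For the other indices, $t$ is within $\sqrt Ms$ of a height of $x$ in an irregular block. Split these heights into runs, at the ends of blocks and at the wide gaps of $x$. There are at most $(17+3C)n/M$ runs, of total length at most $ns/M$. Their $\sqrt Ms$-neighborhood has measure at most $ns/M+(34+6C)ns/\sqrt M$. Altogether, $E$ has measure at most $(53+6C)ns/\sqrt M$.

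By (2.2), $\int_0^1|D_{xy}|^2dt\le24\eta^2ns$. The Cauchy–Schwarz inequality now gives
$$\Big|\int_ED_{xy}\,dt\Big|^2\le24(53+6C)\,kr^2/\sqrt M.$$
Hence $y-x=Ja+w$, where $|w|\le\big(2/M+7\sqrt{53+6C}\,M^{-1/4}\big)r$. Taking the inner product with $e=(y-x)/|y-x|$ yields $|J^Te|\ge1-4|w|/r$. This exceeds $\sqrt\nu$ when $M$ is large. ∎

### 4.2 The Search

Put $\beta=(1-\theta)/50$ and $A=2/\beta$. Take $M$ from Theorem 4.2 with $C=A+3$, and put

$$\varepsilon=\frac1{16M^2},\qquad\alpha=\frac\varepsilon A,\qquad b=\lceil2M(2\log_2M+3)\rceil.$$

We build a tree of nodes $(p,r,j)$, where $p$ is a center, $r$ a radius, and $j$ the number of branchings still allowed. The root is $(x_0,\sqrt n,b)$. A node with $r\le\delta/A$ is a leaf. At any other node, *mark* those $q\in\mathcal N(p,r)$ that are calm at scale $r$ and satisfy $|q-p|\le2r$ and $|f(q)|\le r/M$. Then proceed as follows.

(a) If there are marked points, choose one, $q_1$, and create the child $(q_1,r/2,j)$.

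(b) If some marked $q$ has $|q-q_1|\ge r/4$, *record* the ball $B(p,(A+1)r)$ with one such direction $(q-q_1)/|q-q_1|$.

(c) If $j>0$, create the child $(q,r/2,j-1)$ for every $q\in\mathcal N(p,r)$.

By Theorem 4.2, each recorded direction is admissible for its ball. The depth is $O(\log(n/\delta))$, and a node is determined by its depth and by at most $b$ steps of type (c). So the size of the tree is polynomial in $n$ and $\log(1/\delta)$.

Let $\rho(z)$ be the maximum of $\delta$ and of the numbers $R-|z-p'|$, over all recorded balls $B(p',R)$. This function is continuous and at most $(A+1)\sqrt n$. Define
$$W=\{z:|f(z)|\le\alpha\rho(z)\}.$$

**Theorem 4.3:** The set $W$ lies in $B(x_0,\sqrt n)$. For every $z\in W$ there is a node $(p,r,j)$ with $|z-p|\le r\le\rho(z)/A$.

**Proof:** For $z\in W$ we have $|f(z)|\le\sqrt n/8$. So (2.3) gives $|z-\bar x|\le\sqrt n/3$, which proves the first claim.

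We now descend from the root. Suppose that $|z-p|\le r$ and $r>\rho(z)/A$. Then $r>\delta/A$ and $|f(z)|\le\varepsilon r$. Choose $q\in\mathcal N(p,r)$ within $\varepsilon r$ of $T(z)$. Then $|q-z|\le2\varepsilon r$ and $|f(q)|\le7\varepsilon r\le r/M$.

If $q$ is calm, it is marked. No ball was recorded at this node, since that would give $\rho(z)\ge Ar$. Hence $|q-q_1|<r/4$ and $|z-q_1|\le r/2$, and we take step (a).

If $q$ is not calm, we take step (c) to $q$. It remains to show that this is needed at most $b$ times. Sorting does not increase $\ell_1$ distances, so the lists of gaps of $q$ and $z$ differ by at most $2\|q-z\|_1\le4\varepsilon ns$ in $\ell_1$. Thus at most $n/(2M)$ corresponding gaps differ by $s/(2M)$ or more. Consequently more than $n/(2M)$ gaps of $z$ lie in $[s/(2M),2Ms]$. Since $s$ is halved at each level, a given gap of $z$ lies in this interval on at most $2\log_2M+3$ levels. As $z$ has fewer than $n$ gaps, the bound follows. ∎

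### 4.3 Bisection

Let $z\in W$ and write $\rho=\rho(z)$. A *flag at $z$* is a pair $(x,u)$, where $|x-z|\le\beta\rho$ and $u$ is a unit vector admissible for $B(z,\rho/2)$. For such a pair, the mapping
$$G_{x,u}(y)=x+P_u(T(y)-x)=T(y)-\langle u,T(y)-x\rangle u$$
is $\theta$-Lipschitz on that ball. It moves $x$ by at most $|f(x)|\le4\beta\rho$. So it maps $B(x,4\beta\rho/(1-\theta))\subset B(z,\rho/10)$ into itself, and its iterates from $x$ converge linearly to a fixed point $\Gamma(x,u)$. At that point
$$f(\Gamma(x,u))=\phi(x,u)\,u$$
for a scalar $\phi(x,u)$. Neither $\Gamma$ nor $\phi$ depends on $z$, and $\phi(x,-u)=-\phi(x,u)$. Solving on slices and bisecting across them is a familiar device for contractions; see [10]. Here the slices also rotate.

**Theorem 4.4:** Let $(x,u)$ and $(x',u')$ be flags at $z$, with values $\phi$ and $\phi'$. Suppose that $\langle u,u'\rangle\ge0$ and $\phi\phi'\le0$. Then

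$$\max\{|\phi|,|\phi'|\}\le\frac3{1-\theta}\big(|\langle u,x-x'\rangle|+2\rho|u-u'|\big).\tag{4.1}$$

Moreover, bisection between the two flags finds a $\delta$-zero with $O(\log^2(n/\delta))$ evaluations of $T$.

**Proof:** Write $\Gamma,\Gamma'$ for the two fixed points. We have $|T(\Gamma')-x'|\le\sqrt2\rho/10+2\beta\rho\le\rho$, and
$$G_{x,u}(\Gamma')-\Gamma'=\langle u,x-x'\rangle u+(u'u'^T-uu^T)(T(\Gamma')-x').$$
Therefore $(1-\theta)|\Gamma-\Gamma'|\le|\langle u,x-x'\rangle|+2\rho|u-u'|$. The sign conditions give
$$\max\{|\phi|,|\phi'|\}\le|\phi u-\phi'u'|\le3|\Gamma-\Gamma'|,$$
which proves (4.1).

Interpolate linearly between the flags, normalizing the direction. By Theorem 4.1(iii), this gives a Lipschitz path of flags at $z$. At any flag on it, $O(\log(n/\delta))$ iterations determine $\Gamma$ within $\delta/6$. The computed point either is a $\delta$-zero or reveals the sign of $\phi$. After $O(\log(n/\delta))$ bisections, (4.1) gives $|\phi|\le\delta/2$, and the computed point is a $\delta$-zero. ∎

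We can now complete the algorithm. Fix an integer $Q$ such that

$$\frac3{1-\theta}\left(\frac1Q+\frac4{\sqrt{Q\tau}}\right)<\alpha.\tag{4.2}$$

A *trial pair* is a pair $(p+(i/Q)ru,\,u)$. Here $(p,r,j)$ is a node, $i$ is an integer with $|i|\le Q$, and $u$ is a normalized nonzero sum of $Q$ recorded directions, with signs and repetitions allowed. There are polynomially many trial pairs.

The algorithm first tests every node center. Then, for every two trial pairs (possibly equal) with $\langle u,u'\rangle\ge0$, it runs the procedure of Theorem 4.4 for the stated number of steps. It stops at any $\delta$-zero. It does not need to know which trial pairs are flags.

**Theorem 4.5:** Fix $k<2$. For $g\in\mathcal G(n,k)$, a $\delta$-complete simplex can be found deterministically with a number of operations and of gradient evaluations at integer points that is polynomial in $n$ and $\log(1/\delta)$. If these gradients are rational, of bit length at most a given bound, a complete simplex can be found in time polynomial in $n$ and that bound.

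**Proof:** Suppose that the algorithm finds no $\delta$-zero. If $\rho(z)=\delta$ for some $z\in W$, Theorem 4.3 gives a center with $|f(p)|\le\alpha\delta+3\delta/A\le\delta$. So $\rho>\delta$ on $W$. Theorem 4.4 also gives the following.

(∗) If two trial pairs are flags at the same $z\in W$ and $\langle u,u'\rangle\ge0$, then $\phi\phi'>0$.

For a node center $p$ and a recorded ball $B=B(p',R)$ with direction $e$, define the continuous weight
$$\omega_{p,B}(z)=\big(\beta\rho(z)-|z-p|\big)_+\,\big(R-|z-p'|-\rho(z)/2\big)_+.$$
If it is positive at $z\in W$, then $(p,e)$ and $(p,-e)$ are trial pairs and flags at $z$. By (∗), there is a choice $e_{p,B}=\pm e$ with $\phi(p,e_{p,B})>0$. This choice does not depend on $z$.

At each $z\in W$ some weight is positive, by Theorem 4.3 and the definition of $\rho$. Let $\psi(z)$ be the weighted average of the vectors $e_{p,B}$. Any two of those with positive weight at $z$ have positive inner product, since otherwise reversing one would violate (∗). By Theorem 4.1, $|\psi(z)|\ge\sqrt\tau$, and $\psi(z)$ is admissible for $B(z,\rho(z)/2)$. In particular, $\psi$ is continuous and nowhere zero on $W$.

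The set $\Omega=\{z:|f(z)|<\alpha\rho(z)\}$ is bounded and open, and contains all zeros of $f$. By (2.3), $f$ has degree $(-1)^n$ on $\Omega$, while $\psi$ has degree $0$. The linear homotopy between them must therefore vanish at some $z\in\partial\Omega$. With $\rho=\rho(z)$, this means
$$f(z)=-\alpha\rho\,u',\qquad u'=\psi(z)/|\psi(z)|.$$
Thus $(z,u')$ is a flag at $z$, with $\Gamma(z,u')=z$ and $\phi(z,u')=-\alpha\rho$.

Draw $Q$ of the vectors $e_{p,B}$ independently, according to their weights at $z$. For some outcome their average is within $Q^{-1/2}$ of $\psi(z)$. Its normalization $u$ is admissible for $B(z,\rho/2)$ and satisfies $|u-u'|\le2/\sqrt{Q\tau}$. It has positive inner product with $u'$ and with each $e_{p,B}$ of positive weight.

Take the node of Theorem 4.3 and choose $x=p+(i/Q)ru$ with $|i|\le Q$ and $|\langle u,x-z\rangle|\le r/Q$. Then $|x-z|\le2r\le\beta\rho$. So $(x,u)$ is a trial pair and a flag at $z$, and (∗) gives $\phi(x,u)>0$. Now (4.1), applied to $(x,u)$ and $(z,u')$, contradicts (4.2). This proves the first claim.

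For the second claim we check that $O(\log(n/\delta))$ bits of precision suffice. The tests in the tree are rational, since $s$ is a power of $2$, and Theorem 3.1 leaves $\varepsilon r/4$ for rounding the listed points. Theorems 4.1(iii) and 4.2 also hold with $\nu$ replaced by a larger constant below $1$. Choosing $M$ accordingly, we may round directions without losing admissibility. Errors in computing $\Gamma$ are damped by the contraction, and (4.2) is strict.

Finally, the distance from $0$ to the hull of $n+1$ rational vectors of bit length $\Lambda$ is either $0$ or at least $2^{-\operatorname{poly}(n,\Lambda)}$. For smaller $\delta$, every $\delta$-complete simplex is complete. ∎

## 5. The Case k > 2

We now embed a $d$-dimensional Brouwer problem in (1.1), with $k$ close to $d$.

### 5.1 Known Results

Let $N=2^m\ge4$. A *grid problem* is a mapping $w:\{0,\dots,N-1\}^d\to[-1,1]^d$ with $w_i(p)\ge0$ when $p_i=0$, and $w_i(p)\le0$ when $p_i=N-1$. A *solution* is a set of grid points, pairwise within distance $1$ in the maximum norm, whose labels $w(p)$ have a convex combination of maximum norm at most $1/N$. We use three known results.

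(A) For $d=2$, with $w$ given by a circuit, finding a solution is PPAD-hard. Chen and Deng [2] prove this for finding a unit square with all three colors, in a three-coloring of the grid whose left side, bottom and remaining boundary carry the three colors respectively. Give these colors the labels $(1,0)$, $(0,1)$, $(-1,-1)$. A convex combination of two of them has maximum norm at least $1/3$, so a solution contains all three.

(B) For $d=2$, a randomized algorithm needs $\Omega(N)$ labels in expectation. Chen and Teng [3, Theorem 2.2] prove this for finding a zero label, when the labels lie in $\{0,\pm e_1,\pm e_2\}$, satisfy our boundary condition, and are never opposite nonzero vectors within a unit square. For such labels every solution contains a zero label.

(C) There is an absolute constant $c_1>0$ such that, for $d\ge3$ and $N\ge1/c_1$, a deterministic algorithm needs at least $(c_1N)^{d-2}$ labels. Hirsch, Papadimitriou and Vavasis [11] prove this bound for finding $x$ with $\|\Phi(x)-x\|_\infty\le3/N$, where $\Phi$ maps $[0,1]^d$ into itself and $\Phi(x)-x$ is $1$-Lipschitz in the maximum norm. Take $w(p)=\Phi(x)-x$ at $x=p/(N-1)$. Every point of a solution then gives such an $x$.

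We also use the extension theorem of Wells [20]; see also [1]. We need only the case of zero function values. If vectors $F(v)$, $v\in Z^n$, satisfy

$$\tfrac12|\langle F(v)+F(v'),v-v'\rangle|+\frac1{4L_0}|F(v)-F(v')|^2\le\frac{L_0}4|v-v'|^2\tag{5.1}$$

for all $v,v'$, then there is a function $H$ on $R^n$ with $L_0$-Lipschitz gradient such that $H(v)=0$ and $\nabla H(v)=F(v)$ on $Z^n$.

### 5.2 The Embedding

**Theorem 5.1:** There is an absolute constant $C_1$ for which the following holds. Let $K\ge8$ be an integer, let $n\ge2Kd+dm+3$, and suppose that

$$(2K)^{-1/2}+2/K+C_1n^{-3/2}\le\sqrt{k/n}\le1/4.\tag{5.2}$$

To each grid problem $w$ there corresponds $g\in\mathcal G(n,k)$, with a starting point $x_0$ independent of $w$, such that:

(i) The value and gradient of $g$ at any given point depend on at most one label, whose position is known. At integer points the gradient is computable from that label in polynomial time.

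(ii) If $\delta\le n^{-4m-4}$, a solution of $w$ can be read off from any $\delta$-complete simplex in polynomial time, without evaluating labels.

**Proof:** Define $\Theta_1(z)=2z-1$ and $\Theta_{l+1}=2|\Theta_l|-1$ on $R$. The zeros of $\Theta_l$ are the odd multiples of $2^{-l}$ in $(0,1)$, and $|\Theta_l(z)|$ is $2^l$ times the distance from $z$ to them. The signs of $\Theta_1,\dots,\Theta_m$ on the intervals $(p/N,(p+1)/N)$ form a Gray code. That is, they give a bijection between $\{0,\dots,N-1\}$ and $\{0,1\}^m$, where $1$ stands for a positive sign.

We name the coordinates of $R^n$ as follows. For each $i\le d$ there are $K$ pairs $x^+_{ij},x^-_{ij}$ and $m$ registers $x_{[i,l]}$. There are also three reference coordinates $x_{\rm lo},x_{\rm mid},x_{\rm hi}$. The pairs will store a point of $[0,1]^d$. The registers extract its digits, a step familiar from Daskalakis, Goldberg and Papadimitriou [4].

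For $v\in\{0,1\}^n$, let $p_i(v)$ be the integer with code $(v_{[i,1]},\dots,v_{[i,m]})$. Let $a_i(v)=1$ if $v^+_{ij}>v^-_{ij}$ for some $j$, and $a_i(v)=0$ otherwise. Put $\gamma=n^{-3}$ and $\omega=\gamma^m/(8N)$. Define a point $c$ and vectors $F^0(v)$, $F^1(v)$ by the following table.

| coordinate | $c$ | $F^0(v)$ | $F^1(v)$ |
|---|---|---|---|
| $x^\pm_{ij}$ | $c_j=\frac14+\frac j{2K}$ | $\pm a_i(v)/(2K)$ | $\pm\gamma\,v_{\rm hi}(1-v_{\rm lo})\,w_i(p(v))$ |
| $x_{[i,1]}$ | $\frac12$ | $0$ | $\gamma\big(4K(v^+_{i1}-v^-_{i1})-1\big)$ |
| $x_{[i,l]}$, $l\ge2$ | $\frac12$ | $0$ | $2\gamma\lvert v_{[i,l-1]}-v_{\rm mid}\rvert-\gamma^l$ |
| $x_{\rm lo},x_{\rm mid},x_{\rm hi}$ | $\frac12-\omega,\ \frac12,\ \frac12+\omega$ | $0$ | $0$ |
| all others | $\frac12$ | $0$ | $0$ |

Extend $F^0$ and $F^1$ to $Z^n$ by first projecting $v$ onto $[0,1]^n$.

*The function.* The $a_i$ depend on disjoint sets of coordinates. A change in one of them changes $F^0$ by a vector of squared norm $1/(2K)$, supported on that set. Hence
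$$|F^0(v)-F^0(v')|^2\le|v-v'|^2/(2K).$$
For integer vectors $\|v-v'\|_1\le|v-v'|^2$, so the first term of (5.1) is also at most $|v-v'|^2/(2K)$. Thus $F^0$ satisfies (5.1) with $L_0=(2K)^{-1/2}+2/K$. Let $H^0$ be the resulting extension. It does not depend on $w$.

Fix a smooth function $\zeta$ with $\zeta(0)=1$ that vanishes on $[1/9,\infty)$, and put
$$H^1(x)=\sum_{v\in Z^n}\zeta(|x-v|^2)\,\langle F^1(v),x-v\rangle.$$
The terms have disjoint supports, and $\nabla H^1(v)=F^1(v)$. The entries of $F^1$ have modulus at most $2n^{-2}$, so $\nabla H^1$ is $C_1n^{-3/2}$-Lipschitz for an absolute $C_1$. By (5.2),
$$g(x)=\tfrac12|x-c|^2-H^0(x)-H^1(x)$$
belongs to $\mathcal G(n,k)$, and it satisfies (i).

At integer points $S=c+F^0+F^1$. So every coordinate of $T(x)-c$ has modulus at most $1/12$, and $T(x)\in[1/6,5/6]^n$. A fixed point of $T$ is within $\sqrt n/12$ of $c$ and within $\sqrt n/6$ of $\bar x$. We may therefore take $x_0=c$.

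*The registers.* Let the simplex $\sigma$ contain a $\delta$-zero $x$, and note that $\delta\le n^{-4m-4}\le\gamma\omega/N$. Then $x\in(0,1)^n$, where $v_i(x,t)=1$ exactly when $x_i>t$. On this cube the interpolant of $|v_i-v_j|$ is $|x_i-x_j|$. The interpolant $\hat a_i(x)$ of $a_i$ is the measure of $\bigcup_j[x^-_{ij},x^+_{ij})$, reversed intervals being empty.

Put $x'=T(x)$. By the table, its pair coordinates are $c_j\pm\xi_i$, with $\xi_i$ independent of $j$. Its reference coordinates are those of $c$. Put $z_i=4K\xi_i$. We claim that

$$\big|x_{[i,l]}-\tfrac12-\gamma^l\Theta_l(z_i)\big|\le2\delta.\tag{5.3}$$

Indeed, each coordinate of $x$ is within $\delta$ of that of $x'$. So the error is at most $\delta+8K\gamma\delta$ for $l=1$, and by induction at most $\delta+6\gamma\delta$ for larger $l$.

Let $V$ be the set of vertices of $\sigma$ with $v_{\rm hi}=1$ and $v_{\rm lo}=0$. We show that $p(V)$ is a solution. A vertex of $V$ has a $1$ wherever $x$ exceeds $x_{\rm hi}$, and a $0$ wherever $x$ is below $x_{\rm lo}$. By (5.3), its bit $v_{[i,l]}$ gives the sign of $\Theta_l(z_i)$ unless $\gamma^l|\Theta_l(z_i)|\le\omega+3\delta\le2\omega$. In the exceptional case, $z_i$ is within $1/(4N)$ of a zero of $\Theta_l$.

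The zeros of $\Theta_1,\dots,\Theta_m$ are distinct multiples of $1/N$ in $(0,1)$. So at most one $l$ is exceptional for each $i$, and its two bit values encode the intervals adjacent to that zero. Hence the points of $p(V)$ are pairwise within distance $1$. Moreover, $p_i=0$ throughout $V$ if $z_i<0$, and $p_i=N-1$ throughout $V$ if $z_i>1$.

*The pairs.* Let $\bar w$ be the average of $w(p(v(x,t)))$ over $x_{\rm lo}\le t<x_{\rm hi}$. It is a convex combination of the labels of $p(V)$. The first row of the table gives
$$\xi_i=\hat a_i(x)/(2K)+\gamma(x_{\rm hi}-x_{\rm lo})\bar w_i.$$
Put $\Delta_i=\xi_i-\hat a_i(x')/(2K)$. Since $|\hat a_i(x)-\hat a_i(x')|\le2K\delta$,

$$|\Delta_i-\gamma(x_{\rm hi}-x_{\rm lo})\bar w_i|\le\delta.\tag{5.4}$$

There are three cases.

Case (i). $z_i<0$. Then $\hat a_i(x')=0$, so $\Delta_i<0$. The boundary condition gives $\bar w_i\ge0$.

Case (ii). $0\le z_i\le1$. The $K$ intervals $[c_j-\xi_i,c_j+\xi_i)$ are disjoint, so $\Delta_i=0$.

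Case (iii). $z_i>1$. Then $\hat a_i(x')\le2K\xi_i$, so $\Delta_i\ge0$. The boundary condition gives $\bar w_i\le0$.

In every case $\Delta_i\bar w_i\le0$. Since $x_{\rm hi}-x_{\rm lo}\ge\omega$, (5.4) yields $|\bar w_i|\le\delta/(\gamma\omega)\le1/N$. ∎

With $d=1$ and $w=0$, every $z_1\in[0,1]$ gives a fixed point of $T$. Hence, for each $k>1$ and large $n$, the mapping $T$ need not be a contraction in any norm.

### 5.3 Lower Bounds

**Theorem 5.2:** Fix $k>2$. Finding a complete simplex is PPAD-complete when $\nabla g$ is given at integer points by a circuit and membership of $g$ in $\mathcal G(n,k)$ is promised. The worst-case number of evaluations needed on $\mathcal G(n,k)$ is $2^{\Theta(n)}$. The lower bound also holds, in expectation, for randomized algorithms that may evaluate $g$ and $\nabla g$ at arbitrary points.

**Proof:** Choose a rational $0<\epsilon<1/2$ with $2/(1-2\epsilon)<k$. Take
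$$d=2,\qquad m=\lfloor\epsilon n\rfloor,\qquad K=\lfloor(n-2m-3)/4\rfloor.$$
Then $n$ times the square of the left side of (5.2) tends to $2/(1-2\epsilon)$. So Theorem 5.1 applies for all large $n$. Hardness follows from (A), the bound $\Omega(2^m)$ from (B), and the upper bound from Theorem 3.2.

For membership, compose $T$ with the projection onto the cube $x_0+[-n,n]^n$. This gives a polynomially computable Lipschitz mapping of the cube into itself. Finding a point of exponentially small residual for such a mapping is in PPAD [8]. By (2.3) the projection is inactive at such a point. As in Theorem 4.5, a simplex containing it is complete. ∎

**Theorem 5.3:** There is an absolute constant $C_0$ with the following property. Let $C_0\le k\le n/C_0$ and $0<\delta\le n^{-C_0}$. Let $\mathcal E$ be the least worst-case number of evaluations with which a deterministic algorithm finds a $\delta$-complete simplex on $\mathcal G(n,k)$. Then

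$$\frac1{C_0}\min\Big\{n,\ \frac{k\log(1/\delta)}{\log n}\Big\}\le\log\mathcal E\le C_0\min\big\{n,\ k\log(1/\delta)\log n\big\}.$$

**Proof:** The upper bound is Theorem 3.2. For the lower bound take
$$d=\lfloor k/8\rfloor,\qquad K=\Big\lfloor\frac n{4d}\Big\rfloor,\qquad m=\min\Big\{K,\ \Big\lfloor\frac{\log(1/\delta)}{4\log n}\Big\rfloor-1\Big\}.$$
Then $2Kd+dm+3\le n$, $K\ge n/k$ and $\delta\le n^{-4m-4}$. The left side of (5.2) is at most $\eta/\sqrt2+2\eta^2+C_1\eta/n$, which is at most $\eta$ when $C_0$ is large. Both $d$ and $m$ are then large, so Theorem 5.1 and (C) give $\log\mathcal E=\Omega(dm)$. ∎

## 6. Computational Considerations

By scaling, Theorem 5.2 applies at any prescribed mesh. So the Eaves–Saigal algorithm can need exponentially many evaluations to reach a complete simplex on a given level of $J_3$, even when $\kappa\le1+3/\sqrt n$. No choice of artificial mapping, restart or pivoting rule removes this. The hard function depends on the level and is a worst case, so there is no conflict with the experience reported in [15].

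The difficulty comes from interpolation. The gradient step contracts by $\eta$, but the columns of a Jacobian of $T$ are measured along different edges, and they can line up. Only the bound (2.1) survives, and it allows at most $k$ singular values of size $1$ or more. Singular values bound the dimension of invariant sets in a similar way in Douady and Oesterlé [6]. Informally, one such direction can be handled by bisection, while two can carry a planar Brouwer problem.

The hard instances for fixed $k>2$ use a very small tolerance, and this is unavoidable: for polynomially small $\delta$, Theorem 3.2 gives $n^{O(\log n)}$ evaluations. For any fixed $\kappa>1$, however, Theorem 5.3 gives $2^{\Omega(n)}$ evaluations already at polynomially small $\delta$. The polynomial in Theorem 4.5 has a very large degree, which grows as $k$ approaches $2$. That algorithm locates the threshold and is not proposed for practical use.
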